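\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\snorm}[1]{\lVert#1\rVert_{\mathrm{s}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tM}{\tilde{M}}

\title{Separable Nonnegative Matrix Factorization with Arbitrary Outliers:\\ Optimal Guarantees Using Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
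\maketitle

\begin{abstract}
Under the separability assumption, nonnegative matrix factorization (NMF) amounts to finding $r$ columns of the data matrix whose cone contains all the others. Gillis and Luce (JMLR, 2014) showed that a linear program (LP) finds these columns in spite of outliers, provided that the cone of the outliers stays away from the data. In this paper, we determine what can be done in polynomial time when the outliers and the noise are arbitrary. For any nonnegative matrix, a new LP model extracts $(2/\pi+o(1))\,r/\eta^2$ columns whose relative $\ell_1$ error exceeds that of the best $r$ columns by at most $\eta$. For the least squares error, a second convex model extracts $r$ columns that explain at least half as much energy as the best $r$ columns. We prove that the constants $2/\pi$ and $1/2$ are both optimal unless P${}={}$NP, even for noiseless separable matrices with an arbitrarily small fraction of outliers. We also identify the $r$ columns exactly, at a noise level independent of the rank and of the number of outliers, when every set of $\mathcal{O}(r/\nu^2)$ columns satisfies separation conditions with margin $\nu$. These conditions allow the cone of the outliers to contain the whole data set.
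\end{abstract}

\textbf{Keywords.} Nonnegative matrix factorization, separability, outliers, linear programming, column subset selection, hardness of approximation.

\section{Introduction}

Nonnegative matrix factorization (NMF) approximates a matrix $M\in\R^{m\times n}_+$ by a product $WH$ with $W\in\R^{m\times r}_+$ and $H\in\R^{r\times n}_+$, so that each data point becomes an additive combination of $r$ features. The problem is NP-hard \cite{V09}. It is solvable in polynomial time when $M$ is \emph{$r$-separable}, meaning that
\[
M=W[I_r,H']\Pi
\]
for some $H'\ge0$ and some permutation matrix $\Pi$ \cite{AGKM}. The columns of $W$ are then the extreme rays of the cone generated by the data, and several algorithms provably locate them when every column carries a small amount of noise \cite{AGKM,BRRT,G13,GL,GV,Miz,BG}.

Extreme rays are, however, very sensitive to outliers, which are present in the main applications:
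\begin{itemize}
\item In text mining, the columns are words and the rows are documents. A word occurring in only one document is a multiple of a unit vector. If each document contains such a word, these words generate the whole nonnegative orthant, and no other word is extreme.
\item In hyperspectral imaging, the columns are pixels. Defective pixels and rare objects need not be mixtures of the main materials, and they can hide the pure pixels inside the cone of the data.
\end{itemize}
We therefore study the following problem.
\begin{quote}
(Separable NMF with Outliers) \emph{Given $\tM=M+N$, where $M=[W,\,WH',\,T]\Pi$, the matrices $W,H',T$ are nonnegative and $N$ is the noise, find a few columns of $\tM$ whose cone nearly contains $[W,WH']$. When possible, find those that correspond to $W$.}
\end{quote}
We call the columns of $W$ \emph{anchors}, those of $WH'$ \emph{mixtures}, and those of $T$ \emph{outliers}. Anchors and mixtures are the \emph{inliers}. If $T$ is arbitrary, then $W$ need not be identifiable. Our first goal is thus to fit the data as well as the best $r$ columns do, a task also known as nonnegative CX decomposition \cite{HMT}. Our second goal is to identify $W$ under weak conditions.

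\begin{remark}[Sign of the data]
Setting the negative entries of $\tM$ to zero can only decrease the entries of $|N|$. We assume throughout that $\tM\ge0$ and that its zero columns have been removed. We do not assume that it is normalized.
\end{remark}

\paragraph{Notation}
We write $A(:,\K)$ for the columns of $A$ indexed by $\K$, $\snorm{A}$ for the sum of the absolute values of the entries of $A$, and $\norm{A}_F$ for its Frobenius norm. Inequalities between vectors are entrywise. Let
\begin{gather*}
\err(b,\K)=\min_{h\ge0}\norm{b-\tM(:,\K)h}_1,\\
E_1(\K)=\min_{H\ge0}\snorm{\tM-\tM(:,\K)H},\qquad
E_2(\K)=\min_{H\ge0}\norm{\tM-\tM(:,\K)H}_F^2,
\end{gather*}
and let $\opt_q(r)=\min_{|\K|\le r}E_q(\K)$ for $q=1,2$. In particular, $E_1(\emptyset)=\snorm{\tM}$ and $E_2(\emptyset)=\norm{\tM}_F^2$. Finally, $\xi_\lambda$ is a Poisson random variable with mean $\lambda$.

\subsection{The Self-Dictionary Linear Program and Outliers}\label{sec:GL}

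Building on the Hottopixx model \cite{BRRT}, Gillis and Luce \cite{GL} considered, for normalized data with noise at most $\epsilon$ in each column, the LP
\begin{equation}\label{GLLP}
\begin{aligned}
\min_{X\in\R^{n\times n}_+}\quad & p^T\diag(X)\\
\text{such that}\quad & \norm{\tM(:,j)-\tM X(:,j)}_1\le\rho\epsilon\quad\text{for all }j,\\
& X(i,j)\le X(i,i)\le1\quad\text{for all }i,j,
\end{aligned}
\end{equation}
where $p$ and $\rho$ are positive. Anchors and outliers both receive large diagonal entries. Their idea for telling them apart, related to that of \cite[Section~3]{GV}, is that only the anchors are \emph{used} by other columns.

Their theorem \cite[Section~3]{GL} assumes that the entries of $H'$ are at most $\beta$, that each column of $[W,T]$ is at distance at least $\kappa$ from the cone of the others, that the cone of $T$ is separated from the span of $W$ by a margin $\theta$, and that each anchor is needed to approximate some mixture within $\delta$. It recovers the anchors when
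\begin{equation}\label{GLbound}
\epsilon\le\frac{\min(\kappa,\theta,\delta)(1-\beta)}{20(n-1)}.
\end{equation}
A variant replaces $n$ with the number of columns of $[W,T]$. This leaves three difficulties:
\begin{enumerate}
\item The conditions involve the cone generated by all the outliers at once. They fail in the text mining example above.
\item The admissible noise tends to zero as outliers are added.
\item When the conditions fail, the extracted columns may explain almost none of the data (Example~\ref{ex}).
\end{enumerate}

Other approaches to outliers limit their number to $m-r$ \cite{GV}, or rely on many data points lying near each anchor \cite{BK,NGK}. Conical hull algorithms have been designed for the errors $E_2$ \cite{KSK} and $E_1$ \cite{KS}, but to our knowledge their guarantees concern exactly separable inputs.

The closest result without geometric assumptions is due to Bhaskara, Suresh and Zadimoghaddam \cite{BSZ}, and concerns a single vector. If a nonnegative system $Ax=b$ has a nonnegative solution with $r$ nonzero entries, they find a vector with $\mathcal{O}(r/\eta^3)$ nonzero entries and relative $\ell_1$ error $\eta$. They also give evidence, based on a planted set cover problem, that a polynomial dependence on $1/\eta$ is needed.

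\subsection{Contribution and Outline of the Paper}

We strengthen the constraint $X(i,j)\le X(i,i)$ so that it acts on each entry of the data, and we obtain the following results.
\begin{itemize}
\item For every $\tM\ge0$, we find $k$ columns with $E_1(\K)\le\opt_1(r)+\varphi(k/r)\snorm{\tM}$, where $\varphi(\lambda)\sim\sqrt{2/(\pi\lambda)}$ (Theorem~\ref{th:main}). The rate and the constant are optimal unless P${}={}$NP (Theorem~\ref{th:hard}). Already for one vector, this improves the $\mathcal{O}(r/\eta^3)$ of \cite{BSZ} to the optimal $(2/\pi+o(1))r/\eta^2$; see Section~\ref{sec:lp}.
\item The inliers can be fitted even when arbitrary outliers are in the majority (Theorem~\ref{th:list}). The anchors, and hence the rank, are identified exactly under conditions on small sets of columns, without the factor $n-1$ and without the margin $\theta$ in \eqref{GLbound} (Theorem~\ref{th:rec}). The size of these sets is optimal up to a constant factor (Theorem~\ref{th:rechard}); see Section~\ref{sec:out}.
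\item For the error $E_2$, we find $k$ columns explaining a fraction $k/(k+r)$ of the energy explained by the best $r$ columns (Theorem~\ref{th:ls}). This is optimal for every fixed ratio $k/r$; see Section~\ref{sec:ls}.
\end{itemize}
Several tools come from elsewhere. Comparing a rounded LP solution with a Poisson variable is the method used for concave coverage problems in \cite{BFGG,DMMS,BFF}. Like the hardness proofs in \cite{DMMS,BFF}, ours starts from the partition gadget of Feige \cite{Fei}. We have to deal in addition with arbitrary real weights, and with the fact that the data points can explain one another. The rounding in Section~\ref{sec:ls} is Maurey's sampling argument \cite{Pis}. This paper is theoretical and reports no numerical experiments.

\section{Extracting Columns from an Arbitrary Nonnegative Matrix}\label{sec:lp}

Let $y\in\R^n_+$ measure to what extent each column is selected, as $\diag(X)$ does in \eqref{GLLP}. For $b\in\R^m_+$, define
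\begin{equation}\label{dLP}
\begin{aligned}
d(b,y)=\min_{x\in\R^n_+,\;Z\in\R^{m\times n}_+}\quad & \norm{b}_1+\norm{\tM x}_1-2\snorm{Z}\\
\text{such that}\quad & Z(:,i)\le x(i)\,\tM(:,i)\quad\text{for all }i,\\
& \textstyle\sum_iZ(:,i)\le b,\\
& Z(:,i)\le y(i)\,b\quad\text{for all }i.
\end{aligned}
\end{equation}
The vector $Z(:,i)$ is the part of $b$ credited to the $i$th column. The objective adds the mass of $b$ that is not explained, $\norm{b}_1-\snorm{Z}$, to the mass of $\tM x$ that is wasted, $\norm{\tM x}_1-\snorm{Z}$. The last constraint is the essential one: \emph{a column selected to the extent $y(i)$ may explain at most a fraction $y(i)$ of each entry of $b$}. Our model is
\begin{equation}\label{newLP}
\min_{y\in\R^n_+}\ \sum_{j=1}^nd\bigl(\tM(:,j),y\bigr)\quad\text{such that}\quad\norm{y}_1=r.
\end{equation}
All the quantities involved are nonnegative, so the norms are linear functions, and \eqref{newLP} is a single LP with $\mathcal{O}(mn^2)$ variables.

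To extract $k$ columns, it is enough to draw them independently from the distribution $y/r$. Algorithm~\ref{alg:main} is a deterministic version of this rule.

\begin{algorithm}[ht!]
\caption{Extracting $k$ Columns of a Nonnegative Matrix}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A matrix $\tM\in\R^{m\times n}_+$ and integers $1\le r,k\le n$.
\ENSURE An index set $\K$ with $|\K|\le k$.
\STATE Compute an optimal solution of \eqref{newLP}.
\FOR{$\ell\in\{\lceil k/r\rceil,\lceil k/r\rceil+1\}$}
\STATE For $t=1,\dots,k$, choose $i_t$ in the support of $y$ so as to minimize the potential $U_t$ of Equation~\eqref{pot}, with $c=1/\ell$. Set $\K_\ell=\{i_1,\dots,i_k\}$.
\ENDFOR
\STATE Return the set $\K_\ell$ with the smaller value of $E_1$.
\end{algorithmic}
\end{algorithm}

The loss due to rounding is described by the function
\[
\varphi(\lambda)=\min_{c\ge0}\E\,|c\,\xi_\lambda-1| .
\]
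It satisfies $\varphi(\lambda)\le(1+\lambda)^{-1/2}$, and $\varphi(\lambda)\sim\sqrt{2/(\pi\lambda)}$ as $\lambda\to\infty$ (Lemma~\ref{lem:phi}).

\begin{theorem}\label{th:main}
For every $\tM\in\R^{m\times n}_+$, Algorithm~\ref{alg:main} runs in polynomial time and returns at most $k$ indices such that
\[
E_1(\K)\le\opt_1(r)+\varphi(k/r)\,\snorm{\tM}.
\]
In particular, an excess error of $\eta\snorm{\tM}$ is achieved with $\lceil r/\eta^2\rceil$ columns, and with $(2/\pi+o(1))\,r/\eta^2$ columns as $\eta\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Noise models]
The bound involves neither the dimensions nor any conditioning, and the factor in front of $\opt_1(r)$ is one. Outliers, sparse errors and noise levels that vary between columns are all accounted for by $\opt_1(r)$, and none of them has to be estimated.
\end{remark}

The next example shows that the constraints of \eqref{GLLP} cannot give such a result.

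\begin{example}\label{ex}
Let $m\ge4$ and $2\le r\le m$. Suppose that each inlier sums to one and has entries at most $2/m$, and let $T=I_m$ and $N=0$. With $\epsilon=0$, the LP~\eqref{GLLP} selects all the outliers and nothing else.

It does not help to minimize $\snorm{M-MX}$ subject to $\tr(X)=r$ and $0\le X(i,j)\le X(i,i)\le1$. The error on outlier $i$ is at least $1-X(i,i)$, so the objective is at least $m-r$, with equality only if all the diagonal weight is on the outliers. Equality is attained, because the weight $r/m$ on each outlier suffices to reproduce every inlier. Yet $k$ outliers explain at most a fraction $2k/m$ of any inlier.

In \eqref{dLP}, outliers of total weight $r$ are credited with at most a fraction $2r/m$ of an inlier, which agrees with what they can really explain.
\end{example}

We now show that Theorem~\ref{th:main} is asymptotically optimal. Let $\psi_1$ be the largest convex function below $\varphi$ on $[0,\infty)$. It also satisfies $\psi_1(\lambda)\sim\sqrt{2/(\pi\lambda)}$ (Lemma~\ref{lem:phi}). For use in Section~\ref{sec:ls}, let $\psi_2(\lambda)=1/(1+\lambda)$.

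\begin{theorem}\label{th:hard}
Fix $q\in\{1,2\}$ and $\delta>0$. Given $r$ and a matrix $\tM\ge0$ whose columns have unit $\ell_q$ norm, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] $\tM=[W,WH',T]\Pi$, where the $r$ columns of $W$ have disjoint supports, $H'\ge0$, and $T$ has at most $\delta n$ columns. In particular, $\opt_q(r)\le\delta E_q(\emptyset)$.
\item[(b)] Every index set $\K$ satisfies $E_q(\K)\ge\bigl(\psi_q(|\K|/r)-\delta\bigr)E_q(\emptyset)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

Hence, unless P${}={}$NP, no polynomial-time algorithm that extracts $\lambda r$ columns guarantees an excess error $\eta\snorm{\tM}$ for a constant $\eta<\psi_1(\lambda)$. Together, the two theorems say that
\begin{quote}
\emph{$(2/\pi+o(1))\,r/\eta^2$ columns are necessary and sufficient to come within $\eta\snorm{\tM}$ of the best $r$ columns in polynomial time.}
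\end{quote}
In case (a) there is no noise and $W$ is perfectly conditioned, so the difficulty is caused by the outliers alone.

\begin{remark}[Small values of $k/r$]
The function $\varphi$ is not convex, so a gap remains between the two theorems at a fixed ratio $k/r$. For $k=r$, we have $\varphi(1)=3/e-1/2\approx0.604$ and, numerically, $\psi_1(1)\approx0.603$.
\end{remark}

\begin{remark}[Sparse solutions of nonnegative systems]
The proof of Theorem~\ref{th:main} does not use that the vectors to be approximated are columns of $\tM$. It therefore applies to the problem of \cite{BSZ}, for which Lemma~\ref{lem:gadget} gives the matching lower bound.
\end{remark}

\section{Handling Many Outliers}\label{sec:out}

Theorem~\ref{th:main} says little about the inliers when most of the mass belongs to outliers. In this section we treat that case, first with no assumption and then under conditions that make the anchors identifiable.

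\subsection{Fitting the Inliers}

As in \cite{GL}, we move the number of columns from the constraints to the objective. For $\mu>0$, consider
\begin{equation}\label{penLP}
\min_{y\in\R^n_+}\ \sum_{j=1}^nd\bigl(\tM(:,j),y\bigr)+\mu\norm{y}_1 .
\end{equation}

\begin{theorem}\label{th:list}
Let $y$ be an optimal solution of \eqref{penLP} and let $\eta>0$. Form $\K$ by drawing $\lceil\norm{y}_1/\eta^2\rceil$ indices independently, with probabilities proportional to $y$. Then $|\K|\le\lceil\snorm{\tM}/(\mu\eta^2)\rceil$ and, for all index sets $\mathcal{J}$ and $\K^*$,
\[
\E\sum_{j\in\mathcal{J}}\err\bigl(\tM(:,j),\K\bigr)\le\sum_{j\in\mathcal{J}}\err\bigl(\tM(:,j),\K^*\bigr)+\mu|\K^*|+\eta\snorm{\tM(:,\mathcal{J})}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:out}.
\end{proof}

For instance, suppose that the inliers carry at least a fraction $\gamma$ of the mass, and take $\mu=\eta\gamma\snorm{\tM}/r$. Whatever the outliers are, we obtain at most $\lceil r/(\gamma\eta^3)\rceil$ columns whose expected relative error on the inliers exceeds that of the anchors by at most $2\eta$. A factor $r/\gamma$ is unavoidable, since the data could consist of $1/\gamma$ separable matrices with disjoint supports.

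\subsection{Identifying the Anchors}

Fix an integer $L$ and $0<\nu\le1$. We say that column $j$ is \emph{far} from an index set $\mathcal{S}$ if
\[
\norm{M(:,j)-M(:,\K)h}_1\ge\nu\norm{M(:,j)}_1\quad\text{for all }h\ge0\text{ and }\K\subseteq\mathcal{S}\text{ with }|\K|\le L.
\]
A column is \emph{isolated} if it is far from the set of all the other indices. Let $\mathcal{A}$ and $\mathcal{T}$ be the indices of the anchors and of the outliers. For an integer $t_0\ge0$, we assume the following.
\begin{itemize}
\item[(C1)] Every anchor is isolated.
\item[(C2)] At most $t_0$ outliers are not isolated.
\item[(C3)] For each $i\in\mathcal{A}$, more than $t_0$ mixtures are far from $(\mathcal{A}\cup\mathcal{T})\setminus\{i\}$.
\end{itemize}
The number of isolated outliers is unrestricted. The remaining ones may, for example, be copies or combinations of one another.

Let $s$ be an upper bound on the number of nonzero entries in each column of $H'$. Any upper bound on $r$ will do. We say that $\mathcal{S}$ \emph{explains} column $j$ if some $y\ge0$ supported on $\mathcal{S}$ satisfies
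\begin{equation}\label{test}
\norm{y}_1\le s\quad\text{and}\quad d\bigl(\tM(:,j),y\bigr)\le3\epsilon\norm{\tM(:,j)}_1 .
\end{equation}
This is an LP feasibility problem. Algorithm~\ref{alg:rec} uses it to implement the principle of \cite{GL} that the anchors are the columns which others need.

\begin{algorithm}[ht!]
\caption{Identifying the Anchors among Outliers}\label{alg:rec}
\begin{algorithmic}[1]
\REQUIRE A matrix $\tM\ge0$, the noise level $\epsilon$, and the bounds $s$ and $t_0$.
\ENSURE The indices of the anchors.
\STATE Let $\mathcal{E}$ be the set of columns $j$ that $\{1,\dots,n\}\setminus\{j\}$ does not explain.
\STATE A column $j\notin\mathcal{E}$ \emph{votes} for $i\in\mathcal{E}$ if $\mathcal{E}$ explains $j$ and $\mathcal{E}\setminus\{i\}$ does not.
\STATE Return the indices in $\mathcal{E}$ with more than $t_0$ votes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:rec}
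Let $\tM=M+N$ with $M=[W,WH',T]\Pi$, where each column of $H'$ has at most $s$ nonzero entries and $\norm{N(:,j)}_1\le\epsilon\norm{M(:,j)}_1$ for all $j$. If (C1)--(C3) hold with
\[
L=\left\lceil\frac{4s}{\nu^2}\right\rceil\qquad\text{and}\qquad\epsilon\le\frac{\nu}{15},
\]
then Algorithm~\ref{alg:rec} returns exactly $\mathcal{A}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:out}.
\end{proof}

\begin{remark}[Comparison with \cite{GL}]
The assumptions recalled in Section~\ref{sec:GL}, with $\beta<1$, imply (C1)--(C3) for every $L$, with $t_0=0$ and $\nu=\min(\kappa(1-\beta)/2,\delta)$. Only (C1) needs an argument. A nonnegative combination of other columns at distance $D$ from an anchor has total weight at most $1+D$, so it contains that anchor with a coefficient at most $\beta(1+D)$. Hence $D\ge\kappa(1-\beta(1+D))$, which gives $D\ge\kappa(1-\beta)/2$. Taking $s=n$, we can therefore replace \eqref{GLbound} with $\epsilon\le\min(\kappa(1-\beta)/30,\delta/15)$, still without knowing $r$.
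\end{remark}

\begin{remark}[Outliers that enclose the data]
In Example~\ref{ex}, every outlier is isolated, and $L$ outliers reduce the error on an inlier by at most $2L/m$. If the inliers alone satisfy (C1) and (C3) with margin $2\nu$, and $m\ge2L/\nu$, then Theorem~\ref{th:rec} applies although no anchor is an extreme ray.
\end{remark}

Without noise, (C1)--(C3) determine the anchors as soon as $L\ge s$: one can run Algorithm~\ref{alg:rec} with an exhaustive search over sets of $s$ columns in place of \eqref{test}. The additional factor $1/\nu^2$ is needed for tractability.

\begin{theorem}\label{th:rechard}
There are constants $c_0,\nu_0>0$ with $c_0\ge\nu_0^2$ such that the following holds for every fixed $0<\nu\le\nu_0$. It is NP-hard to compute $\mathcal{A}$, or even $r$, for inputs that satisfy the assumptions of Theorem~\ref{th:rec} with $N=0$, $t_0=0$ and $L=\lfloor c_0s/\nu^2\rfloor$ in place of $\lceil4s/\nu^2\rceil$.
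\end{theorem}
\begin{proof}
See Appendix~\ref{app:rechard}.
\end{proof}

\section{Minimizing the Least Squares Error}\label{sec:ls}

For the error $E_2$ the optimal trade-off can be found for every ratio $k/r$. Let $\Omega(X)=\sum_i\norm{\tM(:,i)}_2\norm{X(i,:)}_2$ and consider
\begin{equation}\label{LS}
\min_{X\in\R^{n\times n}_+}\ F(X)=\norm{\tM-\tM X}_F^2+\frac1k\Bigl(\Omega(X)^2-\norm{\tM X}_F^2\Bigr).
\end{equation}
This problem is convex, since $\norm{\tM X}_F^2$ has total coefficient $1-1/k\ge0$. It is a variant of the row-sparse self-dictionary model of \cite{ESV}.

\begin{theorem}\label{th:ls}
Let $\tM\in\R^{m\times n}_+$ and $1\le k\le n$. An optimal solution of \eqref{LS} can be rounded deterministically, with polynomially many operations, to at most $k$ indices such that, for all $1\le r\le n$,
\[
\norm{\tM}_F^2-E_2(\K)\ \ge\ \frac{k}{k+r-1}\Bigl(\norm{\tM}_F^2-\opt_2(r)\Bigr).
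\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ls}.
\end{proof}

The largest column alone explains at least $\norm{\tM}_F^2/n$. Working to an additive accuracy $\norm{\tM}_F^2/\mathrm{poly}(n)$ therefore gives the factor $k/(k+r)$ in polynomial time. For $k=\lambda r$ this factor equals $1-\psi_2(\lambda)$, and Theorem~\ref{th:hard} shows that no larger constant is possible unless P${}={}$NP. In particular, \emph{with exactly $r$ columns, the best achievable approximation ratio for the explained energy is $1/2$}.

\section{Conclusion and Further Work}

We have shown that separable NMF can be approximated with no assumption on the outliers, the noise or the conditioning, and we have found the optimal constants for the $\ell_1$ and least squares errors. The same LP identifies the anchors when no small set of columns can replace them. Several questions remain:
\begin{itemize}
\item The LP~\eqref{newLP} has $\mathcal{O}(mn^2)$ variables. Can a greedy or first-order method reach the same guarantee at a much lower cost?
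\item Like the outlier theorem of \cite{GL}, Theorem~\ref{th:rec} excludes near duplicates of the anchors. Which conditions should replace (C1)--(C3) when they are present?
\item What is the optimal trade-off for the Kullback--Leibler divergence?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We first record the properties of $\varphi$. We then show that \eqref{dLP} is a relaxation, and that sampling from $y$ loses little.

\begin{lemma}\label{lem:phi}
For $\lambda>0$, the minimum defining $\varphi(\lambda)$ is attained at $c=1/\ell$ for some $\ell\in\{\lceil\lambda\rceil,\lceil\lambda\rceil+1\}$. Moreover,
\[
\varphi(\lambda)^2\le\min_{c\ge0}\E(c\,\xi_\lambda-1)^2=\psi_2(\lambda).
\]
The function $\psi_1$ is positive and nonincreasing, and both $\varphi(\lambda)$ and $\psi_1(\lambda)$ are asymptotic to $\sqrt{2/(\pi\lambda)}$.
\end{lemma}
\begin{proof}
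For an integer $\ell\ge0$, the slope of $c\mapsto\E|c\,\xi_\lambda-1|$ on the interval $(\frac1{\ell+1},\frac1\ell)$ is
\[
\E[\xi_\lambda\mathbf{1}_{\xi_\lambda>\ell}]-\E[\xi_\lambda\mathbf{1}_{\xi_\lambda\le\ell}]=\lambda\bigl(1-2\Pr[\xi_\lambda\le\ell-1]\bigr).
\]
The minimum is thus attained at $c=1/\ell$, where $\ell-1$ is the median of $\xi_\lambda$. This median lies in $[\lambda-\ln2,\lambda+1/3]$ \cite{Choi}, which proves the first claim. The displayed formula follows from the Cauchy--Schwarz inequality and $\E\xi_\lambda^2=\lambda+\lambda^2$.

Since $\ell=\lambda+\mathcal{O}(1)$, the central limit theorem and the bound on the variance give $\varphi(\lambda)=\E|\xi_\lambda-\ell|/\ell\sim\sqrt{2/(\pi\lambda)}$. We also have $\varphi(\lambda)\ge\Pr[\xi_\lambda=0]=e^{-\lambda}$. Hence, for each $\gamma\in(0,1)$, the convex function $(1-\gamma)\sqrt{2/(\pi(\lambda+\lambda_0))}$ lies below $\varphi$ on $[0,\infty)$ when $\lambda_0$ is large enough. This gives the positivity and the asymptotics of $\psi_1$. Finally, a bounded convex function on $[0,\infty)$ is nonincreasing.
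\end{proof}

\begin{lemma}\label{lem:relax}
The function $d(b,y)$ is nonnegative and nonincreasing in $y$, and $d(b,0)=\norm{b}_1$. If $y(i)\ge1$ for all $i\in\K$, then $d(b,y)\le\err(b,\K)$.
\end{lemma}
\begin{proof}
The first claims follow from the constraints of \eqref{dLP}. For the last one, let $x\ge0$ be supported on $\K$ and let $u=\tM x$. Set
\[
Z(a,i)=x(i)\tM(a,i)\min\bigl(1,b(a)/u(a)\bigr),
\]
with $Z(a,i)=0$ if $u(a)=0$. Then $\sum_iZ(:,i)=\min(b,u)$, and $Z(:,i)=0$ for $i\notin\K$, so $(x,Z)$ is feasible. Its objective value is $\norm{b-u}_1$, because
\begin{equation}\label{abs}
\norm{b-u}_1=\norm{b}_1+\norm{u}_1-2\norm{\min(b,u)}_1\quad\text{for all }b,u\ge0.
\end{equation}
\end{proof}

\begin{lemma}\label{lem:round}
Let $y\ge0$ with $\norm{y}_1=r>0$, where $r$ need not be an integer. Draw $i_1,\dots,i_k$ independently from $y/r$ and let $\K=\{i_1,\dots,i_k\}$. Then, for every $b\ge0$,
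\[
\E\,\err(b,\K)\le d(b,y)+\varphi(k/r)\norm{b}_1 .
\]
\end{lemma}
\begin{proof}
Let $\lambda=k/r$, and let $c$ be the minimizer from Lemma~\ref{lem:phi}, so that $c\lambda\le1$. Let $(x,Z)$ be optimal for \eqref{dLP}. If $y(i)=0$, then $Z(:,i)=0$, and $x(i)=0$ by optimality. Put $P=\norm{\tM x}_1$ and $Q=\snorm{Z}$, so that $Q\le\min(P,\norm{b}_1)$. We approximate $b$ by
\[
u=c\sum_{t=1}^k\frac{x(i_t)}{y(i_t)}\,\tM(:,i_t),\qquad\text{for which}\quad\E\norm{u}_1=c\lambda P .
\]
In view of \eqref{abs}, we need a lower bound on $\E\norm{\min(b,u)}_1$.

A concave function $f$ on $[0,\infty)$ lies above the line through $(0,f(0))$ and $(1,f(1))$ on $[0,1]$, and below this line at all nonnegative integers. Therefore
\begin{equation}\label{chord}
\E f(\zeta)\ge\E f(\zeta')\quad\text{if }\zeta\in[0,1],\ \zeta'\in\{0,1,2,\dots\}\text{ and }\E\zeta=\E\zeta'.
\end{equation}
Fix a row $a$ with $b(a)>0$, and define
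\[
\zeta_a(i)=\frac{Z(a,i)}{y(i)b(a)},\qquad z_a=\frac{\sum_iZ(a,i)}{b(a)},\qquad g(v)=\min(1,cv).
\]
The three constraints of \eqref{dLP} give, respectively, $u(a)\ge c\,b(a)\sum_t\zeta_a(i_t)$, $z_a\le1$ and $\zeta_a(i)\le1$. The variables $\zeta_a(i_t)$ are independent with mean $z_a/r$. Using \eqref{chord}, we replace them one at a time by independent Poisson variables with the same mean, and obtain
\[
\frac{\E\min(b(a),u(a))}{b(a)}\ \ge\ \E\,g\Bigl(\sum_t\zeta_a(i_t)\Bigr)\ \ge\ \E\,g(\xi_{\lambda z_a})\ \ge\ z_a\,\E\,g(\xi_\lambda).
\]
For the last step, generate $\xi_{\lambda z_a}$ by keeping each of $\xi_\lambda$ items with probability $z_a$, and use that $g(v')\ge(v'/v)g(v)$ for $0\le v'\le v$ and $v>0$.

Let $G=\E g(\xi_\lambda)$. Summing over $a$ gives $\E\norm{\min(b,u)}_1\ge GQ$, while \eqref{abs} in dimension one gives $\varphi(\lambda)=1+c\lambda-2G$. Hence
\begin{align*}
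\E\norm{b-u}_1&\le\norm{b}_1+c\lambda P-2GQ\\
&=(\norm{b}_1-Q)+c\lambda(P-Q)+\varphi(\lambda)Q\ \le\ d(b,y)+\varphi(\lambda)\norm{b}_1 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
By Lemma~\ref{lem:relax}, applied to the indicator vector of the best $r$ columns, the optimal value of \eqref{newLP} is at most $\opt_1(r)$. Lemma~\ref{lem:round} then gives the result in expectation, and it remains to remove the randomness.

Let $(x_j,Z_j)$ be the part of the optimal solution associated with $b=\tM(:,j)$. Define $\zeta_{aj}$, $z_{aj}$ and $g$ as in Lemma~\ref{lem:round}. Let $w(i)=\norm{\tM(:,i)}_1\sum_jx_j(i)/y(i)$, and let $\bar w$ be its mean under $y/r$. Given $i_1,\dots,i_t$, define
\begin{equation}\label{pot}
\begin{aligned}
U_t={}&\snorm{\tM}+c\sum_{l\le t}w(i_l)+c(k-t)\bar w\\
&-2\sum_{\tM(a,j)>0}\tM(a,j)\;\E\,g\Bigl(\sum_{l\le t}\zeta_{aj}(i_l)+\Bin(k-t,z_{aj}/r)\Bigr).
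\end{aligned}
\end{equation}
Each expectation is over a binomial variable and has at most $k+1$ terms, so $U_t$ is computable in polynomial time. If $i_{t+1}$ is drawn from $y/r$, then \eqref{chord} with a Bernoulli variable $\zeta'$ shows that $\E U_{t+1}\le U_t$. The choices of Algorithm~\ref{alg:main} thus satisfy $U_k\le U_0$.

By \eqref{abs} and the first constraint of \eqref{dLP}, $E_1(\K_\ell)\le U_k$. For the value of $\ell$ given by Lemma~\ref{lem:phi}, the computation in Lemma~\ref{lem:round}, applied to sums of Bernoulli variables, gives $U_0\le\opt_1(r)+\varphi(k/r)\snorm{\tM}$.
\end{proof}

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

An instance of Label Cover consists of a bipartite graph with sides $U$ and $V$, regular on each side, two alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling $\sigma$ satisfies the edge $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. We use the following consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz,Fei}. \emph{For every $\tau>0$ there are alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\tau$ of them.}

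We first treat the approximation of a single vector. Let $\mathbf{1}$ be the all-ones vector, and let $|v|_q$ be the $\ell_q$ norm rescaled so that $|\mathbf{1}|_q=1$.

\begin{lemma}\label{lem:gadget}
Fix $0<\delta<1$. Let $A$ be a nonnegative integer matrix whose columns are indexed by $U\times\Sigma$, where $|\Sigma|$ depends only on $\delta$. Let $r_0=|U|$, and suppose that each column has mean entry $1/r_0$. It is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] $\sum_{u\in U}A(:,(u,\sigma(u)))=\mathbf{1}$ for some $\sigma:U\to\Sigma$.
\item[(b)] For $q=1,2$, all $\lambda\ge0$ and all $x\ge0$ with at most $\lambda r_0$ nonzero entries, $|Ax-\mathbf{1}|_q^q\ge\psi_q(\lambda)-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set
\[
\Lambda=4/\delta^2,\qquad h=\lceil2\Lambda^2/\delta\rceil,\qquad R=\lceil4h^3\Lambda/\delta\rceil,\qquad\tau=\delta/(4h^4R^2),
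\]
and take a Label Cover instance with parameter $\tau$. The rows of $A$ are the tuples $(v,e_1,\dots,e_h,g)$, where $v\in V$, the $e_l=(u_l,v)$ are edges at $v$, not necessarily distinct, and $g$ is a map from $\Sigma'$ to $\{1,\dots,h\}$. The entry of such a row in column $(u,a)$ is
\[
\bigl|\{\,l:\ u_l=u\text{ and }g(\pi_{e_l}(a))=l\,\}\bigr| .
\]
The matrix has polynomial size. By regularity, each $u_l$ is uniform in a uniformly random row, so each column has mean $1/r_0$. If $\sigma$ satisfies all edges, the sum in (a) counts the indices $l$ with $g(\sigma(v))=l$, and there is exactly one.

Suppose now that no labeling satisfies more than a fraction $\tau$ of the edges. We prove (b). By Lemma~\ref{lem:phi}, $\psi_q\le\delta/2$ on $[\Lambda,\infty)$, so we may assume $\lambda\le\Lambda$. Let $K_u=\{a:x(u,a)>0\}$ and $f(t)=|t-1|^q$. The entry of $Ax$ in a uniformly random row is $\sum_lS_l$, where
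\[
S_l=\sum_{a\in K_{u_l}}x(u_l,a)\,\mathbf{1}_{g(\pi_{e_l}(a))=l},
\]
and we must bound $\E f(\sum_lS_l)$ from below.

\emph{Step 1: the sets $\pi_{e_l}(K_{u_l})$ are usually disjoint.} By Markov's inequality, some $K_{u_l}$ has more than $R$ elements with probability at most $h\Lambda/R$. Let $\omega$ be the probability that $K_{u_1}$ and $K_{u_2}$ both have at most $R$ elements and that their images intersect. Label each $u$ with a random element of $K_u$. Independently, label each $v$ by choosing a random edge $e'=(u',v)$ and applying $\pi_{e'}$ to a random element of $K_{u'}$. Use an arbitrary label when a set is empty. This labeling satisfies a random edge with probability at least $\omega/R^2$, so $\omega\le R^2\tau$. The event $\mathcal{B}$ that the $h$ sets are not pairwise disjoint thus has probability at most $h\Lambda/R+h^2R^2\tau\le\delta/(2h^2)$.

\emph{Step 2: passing to independent terms.} Replacing each $S_l$ with $\min(1,S_l)$ does not increase $f(\sum_lS_l)$. Define $S'_l$ like $\min(1,S_l)$, but with an independent copy of $g$ for each $l$. Conditionally on any $(v,e_1,\dots,e_h)$ outside $\mathcal{B}$, the two families have the same distribution, because the $S_l$ depend on the values of $g$ on disjoint sets. Since $f(\sum_lS'_l)\le h^2$, we get
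\[
\E f\Bigl(\sum_lS_l\Bigr)\ge\E f\Bigl(\sum_lS'_l\Bigr)-\frac\delta2 .
\]

\emph{Step 3: equal weights are best.} Condition on $v$. The $S'_l$ are then independent and identically distributed in $[0,1]$. The probability $\alpha$ that $S'_l>0$ is at most $\lambda_v/h$, where $\lambda_v$ is the mean of $|K_u|$ over the edges $(u,v)$. Let $B\sim\Bin(h,\alpha)$ count the nonzero terms, and let $c\in[0,1]$ be the mean of a nonzero term (take $c=0$ if $\alpha=0$). Jensen's inequality, conditionally on $B$, gives
\[
\E\Bigl[f\Bigl(\sum_lS'_l\Bigr)\Bigm|v\Bigr]\ge\E f(cB).
\]
Moreover, $\E f(cB)\ge\E f(c\,\xi_{h\alpha})-h\alpha^2$. For $q=2$, this holds because $B$ and $\xi_{h\alpha}$ have the same mean and their variances differ by $h\alpha^2$. For $q=1$, it holds because a Bernoulli variable and a Poisson variable with mean $\alpha$ can be coupled at expected distance $2(e^{-\alpha}-1+\alpha)\le\alpha^2$.

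If $h\alpha\le\Lambda$, then $h\alpha^2\le\delta/2$, and so $\E f(cB)\ge\psi_q(h\alpha)-\delta/2$. If $h\alpha>\Lambda$, this inequality is trivial. Since $\psi_q$ is nonincreasing, $\E f(cB)\ge\psi_q(\lambda_v)-\delta/2$. Finally, the mean of $\lambda_v$ over $v$ is at most $\lambda$ and $\psi_q$ is convex. Averaging over $v$ and using Step~2 proves (b).
\end{proof}

We cannot simply append many copies of $\mathbf{1}$ to $A$, because one copy would explain all the others. Instead we build many data points that hardly overlap.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:hard}}]
Assume $\delta<1$. Let $A$ be the matrix of Lemma~\ref{lem:gadget} with parameter $\delta/2$, and let $n_0$ be its number of columns. Choose a prime $p\ge5$, polynomial in $n_0$, such that
\[
6p^{-1/4}+\frac{n_0+r_0/\delta^2}{p}\le\frac\delta2 .
\]
The rows of $\tM$ form $p^2$ blocks, indexed by the points $z\in\mathbb{F}_p^2$, and each block is a copy of the rows of $A$. There are two kinds of columns:
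\begin{itemize}
\item for each block, the $n_0$ columns of $A$ placed in that block, with zeros elsewhere;
\item for each of the $p^3$ polynomials $P$ of degree at most two over $\mathbb{F}_p$, the column $b_P$ equal to $\mathbf{1}$ on the $p$ blocks of the graph $\Gamma_P$ of $P$, and to zero elsewhere.
\end{itemize}
Let $r=p^2r_0$. Normalizing the columns changes neither their cones nor their relative errors, so we work with the columns above and bound the mean, over all columns, of the $q$th power of the relative error. (For $q=2$, the normalized matrix is specified by these integer columns.)

In case (a) of Lemma~\ref{lem:gadget}, let $W$ consist of the columns $(u,\sigma(u))$ of all blocks. They are nonnegative integer vectors with sum $\mathbf{1}$, so their supports are disjoint. Their cone contains every $b_P$. The remaining columns make up a fraction at most $n_0/p\le\delta$.

In case (b), let $|\K|=\lambda r$. We may assume $\lambda\le1/\delta^2$, since otherwise $\psi_q(\lambda)\le\delta$. Let $\lambda_zr_0$ be the number of selected columns of the first kind in block $z$. The mean of $\lambda_z$ is at most $\lambda$.

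Fix a column $b_P$ that is not selected, and consider its best approximation, whose relative error is at most one. Let $\alpha$ be the total weight it gives to columns of the second kind, and let $\beta_z\mathbf{1}$ be their contribution to block $z$. Two distinct graphs share at most two points, so
\[
\sum_{z\in\Gamma_P}\beta_z\le2\alpha\qquad\text{and}\qquad\sum_{z\notin\Gamma_P}\beta_z\ge(p-2)\alpha .
\]
By nonnegativity, the error outside $\Gamma_P$ gives $\sum_{z\notin\Gamma_P}\beta_z^q\le p$, hence $\sum_{z\notin\Gamma_P}\beta_z\le p^{3/2}$. It follows that $\alpha\le2\sqrt p$, and that $\beta_z\le p^{-1/4}$ on all but $4p^{3/4}$ blocks of $\Gamma_P$. On each block of $\Gamma_P$ with $\beta_z\le p^{-1/4}$, Lemma~\ref{lem:gadget} and the triangle inequality show that the error, measured by $|\cdot|_q^q$, is at least $\psi_q(\lambda_z)-\delta/2-2p^{-1/4}$. As $\psi_q\le1$, the $q$th power of the relative error on $b_P$ is at least
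\[
\frac1p\sum_{z\in\Gamma_P}\psi_q(\lambda_z)-\frac\delta2-6p^{-1/4}.
\]
Every point $z$ lies on the same number of graphs. By convexity and monotonicity, the first term therefore has mean at least $\psi_q(\lambda)$ over all $P$. Discarding the selected columns $b_P$ costs at most $\lambda r_0/p$, and discarding the columns of the first kind costs at most $n_0/p$. The choice of $p$ completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{th:list} and~\ref{th:rec}}\label{app:out}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:list}}]
Comparing $y$ with the zero vector gives $\mu\norm{y}_1\le\snorm{\tM}$, which bounds $|\K|$. Next, compare $y$ with the sum $y'$ of $y$ and the indicator vector of $\K^*$. By Lemma~\ref{lem:relax}, $d(\tM(:,j),y')$ is at most $\err(\tM(:,j),\K^*)$ for $j\in\mathcal{J}$, and at most $d(\tM(:,j),y)$ for $j\notin\mathcal{J}$. The optimality of $y$ then gives
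\[
\sum_{j\in\mathcal{J}}d\bigl(\tM(:,j),y\bigr)\le\sum_{j\in\mathcal{J}}\err\bigl(\tM(:,j),\K^*\bigr)+\mu|\K^*| .
\]
If $y=0$, the left-hand side is the error of $\K=\emptyset$. Otherwise, apply Lemma~\ref{lem:round} to each $j\in\mathcal{J}$, and use that $\varphi(\lambda)\le\eta$ for $\lambda\ge1/\eta^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:rec}}]
We establish two properties of the test \eqref{test}. In both, we rescale so that $\norm{M(:,j)}_1=1$. By nonnegativity, $\norm{Nx}_1\le\epsilon\norm{Mx}_1$ for all $x\ge0$.

\emph{Every set containing $\mathcal{A}$ explains every mixture $j$.} Write $M(:,j)=Mx$, where $x\ge0$ is supported on at most $s$ anchors. Then
\[
\norm{\tM(:,j)-\tM x}_1\le2\epsilon\le3\epsilon\norm{\tM(:,j)}_1 .
\]
Apply Lemma~\ref{lem:relax} to the indicator vector of the support of $x$.

\emph{If $j$ is far from $\mathcal{S}$, then $\mathcal{S}$ does not explain $j$.} Suppose that $y$ satisfies \eqref{test}. Then $y\ne0$, and we may scale it up so that $\norm{y}_1=s$. Since $\varphi(L/s)\le\nu/2$, Lemma~\ref{lem:round} provides $x\ge0$, supported on at most $L$ indices of $\mathcal{S}$, with
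\[
\norm{\tM(:,j)-\tM x}_1\le(3\epsilon+\nu/2)(1+\epsilon)\le\tfrac{56}{75}\nu .
\]
Let $D=\norm{M(:,j)-Mx}_1$. As $\norm{Mx}_1\le1+D$, we have $D\le\frac{56}{75}\nu+\epsilon+\epsilon(1+D)$. Hence $D\le\frac{66}{70}\nu<\nu$, a contradiction.

These properties, with (C1) and (C2), show that $\mathcal{A}\subseteq\mathcal{E}\subseteq\mathcal{A}\cup\mathcal{T}$ and that at most $t_0$ outliers lie outside $\mathcal{E}$. An anchor receives the vote of each mixture given by (C3), hence more than $t_0$ votes. If $i\in\mathcal{E}$ is an outlier, then $\mathcal{E}\setminus\{i\}$ contains $\mathcal{A}$, so no mixture votes for $i$. It therefore receives at most $t_0$ votes.
\end{proof}

\section{Proof of Theorem~\ref{th:rechard}}\label{app:rechard}

We build a matrix in which one particular column is an anchor in case (a) of Lemma~\ref{lem:gadget}, and an outlier in case (b).

\begin{proof}[\textbf{Proof of Theorem~\ref{th:rechard}}]
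By Lemma~\ref{lem:phi}, there is $c_1>0$ such that $\psi_1(\lambda)\ge c_1/\sqrt\lambda$ for all $\lambda\ge1$. Set $c_0=c_1^2/192$, $\nu_0=\min(1/5,\sqrt{c_0})$ and $\lambda=3c_0/\nu^2$. Then $\lambda\ge1$ and $\psi_1(\lambda)\ge8\nu$.

Take $A$ from Lemma~\ref{lem:gadget} with $\delta=4\nu$. Let $a_i$, for $i\in U\times\Sigma$, and $b$ be the columns of $A$ and the vector $\mathbf{1}$, normalized to sum to one. Set $s=2r_0+1$, so that $L\le\lambda r_0$. In case (a), $b$ is the mean of the $r_0$ vectors $a_{(u,\sigma(u))}$. In case (b), $b$ is at distance at least $4\nu$ from the cone of any $L$ of the $a_i$.

Add new rows indexed by $U\times\{-1,1\}^\Sigma$, and two more rows with unit vectors $f_0$ and $f_1$. For $i=(u,a)$, let $p_i^+$ and $p_i^-$ be the uniform probability vectors on the rows $(u,z)$ with $z_a=1$ and $z_a=-1$, respectively. Let $\bar p$ be uniform on all the rows $(u,z)$. Define
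\[
\mathcal{W}=\{a_i+p_i^+,\ p_i^-\ :\ i\in U\times\Sigma\}.
\]
The columns of $M$ are
\[
w\ \text{ and }\ w+f_0\quad(w\in\mathcal{W}),\qquad f_0,\qquad f_1,\qquad v=b+2\bar p+f_1 .
\]
The elements of $\mathcal{W}\cup\{f_0\}$ are anchors and the columns $w+f_0$ are mixtures. In case (a), we declare $f_1$ an anchor and $v$ a mixture, which is valid because
\[
v=f_1+\frac1{r_0}\sum_{i=(u,\sigma(u))}\bigl((a_i+p_i^+)+p_i^-\bigr)
\]
involves $s$ anchors. In case (b), we declare $f_1$ and $v$ outliers.

It remains to check (C1)--(C3) with $t_0=0$. All columns have norm at most four. A column is therefore far from a set if some linear form with coefficients in $[-1,1]$ equals one on the column and is nonpositive on the set.

For $w=a_i+p_i^+$, let $g_w$ have coefficients $1$ on the support of $p_i^+$, $-1$ on the support of $p_i^-$, and $0$ elsewhere. For $w=p_i^-$, take the opposite form. Then $g_w$ equals one on $w$, is nonpositive on $\mathcal{W}\setminus\{w\}$, and vanishes on $f_0$, $f_1$ and $v$.
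\begin{itemize}
\item The form $g_w-f_0$ shows that $w$ is isolated. For $f_0$ and $f_1$, use the form with coefficient $1$ on the corresponding row and $-1$ elsewhere.
\item In case (b), $v$ is isolated. Indeed, on the rows of $A$ it equals $b$, while every other column equals some $a_i$ or zero, and $\norm{v}_1=4$.
\item Condition (C3) holds for $w$ with the mixture $w+f_0$ and the form $g_w$. It holds for $f_0$ with any mixture $w+f_0$ and the form $f_0$. In case (a), it holds for $f_1$ with the mixture $v$ and the form $f_1$.
\end{itemize}
The assumptions hold in both cases, and they determine the anchors since $L\ge s$. We have $r=|\mathcal{W}|+2$ in case (a) and $r=|\mathcal{W}|+1$ in case (b).
\end{proof}

\section{Proof of Theorem~\ref{th:ls}}\label{app:ls}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:ls}}]
We first bound the optimal value of \eqref{LS}. Let $X^0\ge0$ have at most $r$ nonzero rows and attain $\opt_2(r)$, and let $G=\norm{\tM}_F^2-\opt_2(r)$. Rescaling $X^0$ cannot reduce the error, so $\langle\tM,\tM X^0\rangle=\norm{\tM X^0}_F^2=G$. The matrices $\tM(:,i)X^0(i,:)$ are nonnegative, and so are their pairwise inner products. Hence
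\[
G\ge\sum_i\norm{\tM(:,i)}_2^2\,\norm{X^0(i,:)}_2^2\ge\frac{\Omega(X^0)^2}{r}.
\]
With $\alpha=k/(k+r-1)$, we obtain
\[
F(\alpha X^0)\le\norm{\tM}_F^2-2\alpha G+\alpha^2G\,\frac{k+r-1}{k}=\norm{\tM}_F^2-\alpha G .
\]

We now round any $X\ge0$ to a set with $E_2(\K)\le F(X)$. If $X=0$, take $\K=\emptyset$. Otherwise, let $\pi_i=\norm{\tM(:,i)}_2\norm{X(i,:)}_2/\Omega(X)$ and, when $\pi_i>0$, let $R_i=\tM(:,i)X(i,:)/\pi_i$. Under the distribution $\pi$, the matrix $R_i$ has mean $\tM X$ and constant norm $\Omega(X)$. For independent draws $i_1,\dots,i_k$, this gives
\[
\E\Bigl\|\tM-\frac1k\sum_{l=1}^kR_{i_l}\Bigr\|_F^2=F(X).
\]
Conditionally on $i_1,\dots,i_t$, the same expectation equals
\[
\Bigl\|\tM-\frac1k\sum_{l\le t}R_{i_l}-\frac{k-t}{k}\tM X\Bigr\|_F^2+\frac{k-t}{k^2}\Bigl(\Omega(X)^2-\norm{\tM X}_F^2\Bigr).
\]
Choosing each $i_t$ in turn to minimize this expression yields $E_2(\{i_1,\dots,i_k\})\le F(X)$.
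\end{proof}

\end{document}
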